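# A short proof of the consistency of Bayesian variable selection under the null model

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Moreno, Girón, Casella, Martínez, Vázquez–Polo and Martel on selection among $k=O(n^b)$ regressors, $b<1$, when $n$ normal observations come from the intercept-only model. One moment inequality, valid for every design of full rank, handles the $g$-prior with $g=n$, the Zellner–Siow mixture and the intrinsic prior together. With the hierarchical uniform model prior, the three procedures are consistent. With a fixed Bernoulli model prior they are star consistent, and for $k$ of exact order $n^b$ they are consistent if and only if $b<1/2$. A second short argument treats $k$ proportional to $n$, again under the null model.

**Key words:** Bayes factor, fractional moments, $g$-priors, intrinsic priors, posterior model consistency, star consistency, variable selection.

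## 1 Introduction

When the number $k$ of candidate regressors increases with the sample size $n$, the true model has $2^k-1$ competitors. It may beat each of them and still receive little posterior probability. Moreno et al. (n.d.) studied this problem for three Bayes factors and two model priors. Their main result, Theorem 1, classifies the six procedures when the null model is true and $k=O(n^b)$, $b<1$. Their Theorem 3 and Table 1 add the case $b=1$.

That paper contains no proofs. Moreno, Girón and Casella (2015) treat consistency under an arbitrary fixed true model. They derive a separate asymptotic approximation for each Bayes factor and then replace the ratio of residual sums of squares by its limit. Adding such approximations over $2^k$ models calls for uniform control of their errors. Mukhopadhyay (2015) obtains uniform approximations for a related prior, and remarks that the method gives null consistency of the Zellner–Siow procedure for $b<1/5$ when the prior odds are bounded. The closest work to ours is Rossell (2018), who sums the expected posterior probabilities of the false models. He bounds each expectation by integrating chi-square and $F$ tail inequalities, and for the $g$-prior he arrives at a fractional power of the prior odds times the dimension penalty.

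We also sum expectations, but we obtain the fractional power directly from $\min(1,x)\le x^t$, $0<t<1$. Powers less than one are a familiar device in Bayesian nonparametrics (Walker and Hjort, 2001; Walker, 2004). Here they reduce all the positive assertions of the main theorem to one beta moment and a geometric series. No approximation of a Bayes factor, tail inequality or limit of the design is needed. The negative assertions follow by counting the models with one regressor, as in Johnson and Rossell (2012). For $b=1$ we use a test and a change of measure, in the manner of Schwartz (1965).

## 2 Background

Throughout, $1\le k\le n-2$ and $m=n-1$. The design $\mathbf X$ is any $n\times(k+1)$ matrix of full rank with first column $\mathbf 1_n$. The class $\mathfrak M_j$ consists of the $\binom kj$ normal linear models with the intercept and $j$ of the regressors. We write $M_j$ for any one of them, $\mathbf H_j$ for its hat matrix, and $\mathfrak M=\cup_{j=0}^k\mathfrak M_j$. The observations follow $M_0$, so $\mathbf y\sim N_n(\mu\mathbf 1_n,\sigma^2\mathbf I_n)$, and $P_0$ and $E_0$ refer to this law.

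The data enter the Bayes factors through

$$\mathscr B_{j0}=\frac{\mathbf y'(\mathbf I-\mathbf H_j)\mathbf y}{\mathbf y'(\mathbf I-\mathbf H_0)\mathbf y}.$$

Given $M_j$, choose an orthonormal basis of $\mathbf 1_n^\perp$ whose first $j$ vectors span the centred regressors of $M_j$ and whose first $k$ vectors span all the centred regressors. The coordinates $Z_1,\dots,Z_m$ of $\mathbf y/\sigma$ along these vectors are independent standard normal variables, and

$$\mathscr B_{j0}=\frac{Z_{j+1}^2+\dots+Z_m^2}{Z_1^2+\dots+Z_m^2}.\tag{1}$$

For $j\ge1$, the Bayes factor of $M_j$ against $M_0$ under the $g$-prior is

$$L(g)=\frac{(1+g)^{(m-j)/2}}{(1+g\mathscr B_{j0})^{m/2}}.$$

The three Bayes factors under study are $B_{j0}=L(n)$, the Zellner–Siow mixture

$$B_{j0}^{Mix}=\frac{(n/2)^{1/2}}{\Gamma(1/2)}\int_0^\infty L(g)\,g^{-3/2}e^{-n/(2g)}\,dg,$$

and the Bayes factor for the intrinsic prior,

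$$B_{j0}^{IP}=\frac2\pi(j+2)^{j/2}\int_0^{\pi/2}\frac{\sin^j\varphi\,(n+(j+2)\sin^2\varphi)^{(m-j)/2}}{(n\mathscr B_{j0}+(j+2)\sin^2\varphi)^{m/2}}\,d\varphi.$$

Let $B(M_j)$ stand for any of the three. Each has the form

$$B(M_j)=E_U\,L(n/U)=E_U\left[\Big(\frac U{n+U}\Big)^{j/2}\Big(\frac{n+U}{n\mathscr B_{j0}+U}\Big)^{m/2}\right],\tag{2}$$

where, respectively, $U=1$, $U\sim\chi_1^2$, or $U=(j+2)\sin^2\varphi$ with $\varphi$ uniform on $(0,\pi/2)$. For $B_{j0}^{Mix}$ this is the substitution $g=n/U$, and for $B_{j0}^{IP}$ it can be read off the integrand. The description of the intrinsic prior as a mixture of $g$-priors appears in Womack et al. (2014). In all three cases

$$E\,U^{j/2}\le(3j)^{j/2}.\tag{3}$$

Indeed, $U\le3j$ in the first and third cases, and $(E\,U^{j/2})^2\le E\,U^j=1\cdot3\cdots(2j-1)\le(2j)^j$ in the second.

A model prior acts through the odds $w_j=\pi(M_j)/\pi(M_0)$. With $B(M_0)=1$,

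$$\Pr(M_j|\mathbf y)=\frac{w_jB(M_j)}{D},\qquad D=1+\sum_{i=1}^k\sum_{M\in\mathfrak M_i}w_iB(M).\tag{4}$$

The hierarchical uniform prior $\pi^{HU}(M_j)=(k+1)^{-1}\binom kj^{-1}$ has $w_j=\binom kj^{-1}$. The Bernoulli prior $\pi(M_j|\theta)=\theta^j(1-\theta)^{k-j}$, where $\theta\in(0,1)$ is fixed, has $w_j=\rho^j$ with $\rho=\theta/(1-\theta)$.

## 3 Consistency under $M_0$ in the class $\mathfrak M$ as $k$ grows with $n$

**Definition 1.** A procedure is *consistent* under $M_0$ if $\Pr(M_0|\mathbf y)\to1$ in $P_0$-probability, and *inconsistent* otherwise. It is *star consistent* if $\sum_{j>\varepsilon k}\Pr(\mathfrak M_j|\mathbf y)\to0$ in $P_0$-probability for every $\varepsilon>0$.

**Theorem 1.** *Suppose that the data come from $M_0$ and that $k=o(n)$, as happens when $k=O(n^b)$ with $b<1$. The following statements hold for each of $B_{j0}$, $B_{j0}^{Mix}$ and $B_{j0}^{IP}$.*

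*(i) With the hierarchical uniform prior the procedure is consistent, and $E_0[1-\Pr(M_0|\mathbf y)]=O((k/n)^{1/3})$.*

*(ii) With the Bernoulli prior the procedure is star consistent. It is consistent if $k=O(n^b)$ for some $b<1/2$, and inconsistent if $k/\sqrt n\not\to0$.*

This is Theorem 1 of Moreno et al. (n.d.), with two points of its wording made precise. First, inconsistency needs a lower bound on $k$, so their assertions of inconsistency must be read with $k$ of exact order $n^b$. Second, they call the Bernoulli procedures for $B_{j0}^{Mix}$ and $B_{j0}^{IP}$ "only" star consistent. That word is correct for $1/2\le b<1$. For $b<1/2$ the stronger property of consistency holds, as Moreno, Girón and Casella (2015) also state.

The proof rests on the following bound.

**Lemma 1.** *If $0<t<1$ and $1\le j\le(1-t)m/4$, then*

$$E_0\,B(M_j)^t\le\big[C_t\,(j/n)^{t/2}\big]^j,\qquad C_t=\frac4{1-t}.$$

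*Proof.* The second fraction in (2) lies between $1$ and $1/\mathscr B_{j0}$, so (3) gives

$$B(M_j)\le(3j/n)^{j/2}\,\mathscr B_{j0}^{-m/2}.$$

Deleting $j$ more terms from the numerator of (1) shows that $\mathscr B_{j0}\ge V$, where $V\sim\mathrm{Beta}(m/2-j,\,j)$. Since the second parameter is an integer, the moment we need is a finite product:

$$E\,V^{-tm/2}=\prod_{i=1}^j\frac{m-2i}{(1-t)m-2i}\le\Big(\frac2{1-t}\Big)^j.$$

The lemma follows because $3^{t/2}\le2$. ∎

*Proof of Theorem 1.* Fix $t\in(0,1)$. By (4),

$$\Pr(M_j|\mathbf y)\le\min\{1,\,w_jB(M_j)\}\le w_j^t\,B(M_j)^t.$$

For large $n$ we have $k\le(1-t)m/4$, and then Lemma 1 gives

$$E_0\Pr(\mathfrak M_j|\mathbf y)\le\binom kj\,w_j^t\,\big[C_t\,(j/n)^{t/2}\big]^j,\qquad 1\le j\le k.\tag{5}$$

We combine this with $\binom kj\le(ek/j)^j$ and with $\sum_{j\ge1}q^j=O(q)$ as $q\to0$.

(i) Take $t=2/3$. The right side of (5) is

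$$\binom kj^{1/3}\big[12\,(j/n)^{1/3}\big]^j\le\big[12\,(ek/n)^{1/3}\big]^j,$$

and the sum over $j\ge1$ is $O((k/n)^{1/3})$.

(ii) The right side of (5) is now at most $q_j^{\,j}$, where

$$q_j=eC_t\,\rho^t\,\frac kj\Big(\frac jn\Big)^{t/2}.$$

For $\varepsilon k<j\le k$ we have $q_j\le eC_t\rho^t\varepsilon^{-1}(k/n)^{t/2}\to0$, which proves star consistency. If $k=O(n^b)$ with $b<1/2$, choose $t>2b$. Then $q_j\le eC_t\rho^t\,kn^{-t/2}\to0$ for all $j\ge1$, which proves consistency.

Finally, for $j=1$, formula (2) and $n+U\le n(1+U)$ give $B(M_1)\ge c/\sqrt n$, where $c=E\sqrt{U/(1+U)}>0$. There are $k$ models in $\mathfrak M_1$, so for every $k$ and all data

$$\Pr(M_0|\mathbf y)\le\frac1{1+c\rho k/\sqrt n}.\tag{6}$$

This proves the inconsistency. ∎

The main theorem is now proved. The rest of this section concerns $b=1$. Part (i) of the next result contains Theorem 3 of Moreno et al. (n.d.), which assumes $n/k\to s>1$. Part (ii) gives the remaining entry of their Table 1.

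**Theorem 2.** *Suppose that the data come from $M_0$.*

*(i) If $(n-k)/\log n\to\infty$, the three procedures with the hierarchical uniform prior are consistent.*

*(ii) If $\liminf k/n>0$, the three procedures with the Bernoulli prior are inconsistent, and those for $B_{j0}^{Mix}$ and $B_{j0}^{IP}$ are not star consistent.*

We use the fact that $L(g)$ is a likelihood ratio for the direction of the centred data. It is an angular central Gaussian density (Tyler, 1987), and we include the calculation. In the coordinates of (1), put

$$Q=\sum_{i\le j}Z_i^2,\qquad S=\sum_{i>k}Z_i^2,\qquad T=\sum_{i\le m}Z_i^2,$$

so that the statistic of the full model is $\mathscr B_{k0}=S/T$.

**Lemma 2.** *For $1\le j\le k$ and $a\ge0$, with $U$ independent of the $Z_i$,*

$$E_0\big[B(M_j)\,1\{\mathscr B_{k0}\ge a\}\big]=P\Big(\frac S{T+nQ/U}\ge a\Big).$$

*In particular, $E_0B(M_j)=1$.*

*Proof.* Multiply $Z_1,\dots,Z_j$ by $\sqrt{1+g}$, and let $\Sigma$ be the covariance matrix of the resulting vector in $\mathbb R^m$. This changes $S/T$ into $S/(T+gQ)$. Integration over the radius shows that the direction $v$ of the new vector has density $|\Sigma|^{-1/2}(v'\Sigma^{-1}v)^{-m/2}$ with respect to the uniform law on the sphere.

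Both $\mathscr B_{j0}$ and $\mathscr B_{k0}$ are functions of the direction. Since $|\Sigma|=(1+g)^j$ and $v'\Sigma^{-1}v=(1+g\mathscr B_{j0}(v))/(1+g)$, the density equals $L(g)$. Hence $E_0[L(g)1\{\mathscr B_{k0}\ge a\}]=P(S/(T+gQ)\ge a)$. Now average over $g=n/U$. ∎

*Proof of Theorem 2.* (i) Fix $0<\eta<1/36$, and let

$$a=\frac{m-k}{(1+\eta)m},\qquad A=\{\mathscr B_{k0}\ge a\}.$$

By the law of large numbers, $P_0(A)\to1$. We use the standard inequality $P(|\chi_d^2/d-1|\ge\eta)\le2e^{-d\eta^2/8}$ for $0<\eta<1$ (Wainwright, 2019, Chapter 2). It shows that $S\le(1+\eta)(m-k)$ and $T\ge(1-\eta)m$ outside an event of probability at most $4e^{-(m-k)\eta^2/8}$. When these two bounds hold, $S/(T+nQ/U)\ge a$ implies

$$nQ/U\le(1+\eta)^2m-(1-\eta)m\le4\eta n.$$

For $x>0$, Markov's inequality gives

$$P(Q\le x)\le e^{j/2}E\,e^{-jQ/(2x)}=e^{j/2}(1+j/x)^{-j/2}\le(ex/j)^{j/2}.$$

By (3), therefore, $P(Q\le4\eta U)\le(12e\eta)^{j/2}\le(6\sqrt\eta)^j$. The odds $w_j$ add up to one over each class $\mathfrak M_j$, so (4) and Lemma 2 yield

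$$E_0[1-\Pr(M_0|\mathbf y)]\le P_0(A^c)+4k\,e^{-(m-k)\eta^2/8}+\sum_{j\ge1}(6\sqrt\eta)^j.$$

Let $n\to\infty$ and then $\eta\to0$.

(ii) Inconsistency follows from (6). For $B_{j0}^{Mix}$ and $B_{j0}^{IP}$ we have $P(U\ge j/2)\ge e^{-3j}$. In the first case $P(\sqrt j\le\sqrt U\le2\sqrt j)\ge\sqrt{2/\pi}\,e^{-2j}$, and in the second $P(\sin^2\varphi\ge1/2)=1/2$. Hence (2) gives $B(M_j)\ge e^{-3j}(j/(3n))^{j/2}$. Since $\binom kj\ge(k/j)^j$,

$$D\ge\Big(\frac{\rho\,e^{-3}k}{\sqrt{3jn}}\Big)^j,\qquad1\le j\le k.$$

Take $j=\lfloor\gamma k\rfloor$, with $\gamma\in(0,1)$ so small that the fraction exceeds $e$ for all large $n$. Then $D\ge e^{\gamma k-1}$. For $0<\varepsilon<1$ and $j\le\varepsilon k$ we have $1\le\varepsilon^{j-\varepsilon k}$. Using $E_0B(M_j)=1$, we obtain

$$E_0\sum_{j\le\varepsilon k}\Pr(\mathfrak M_j|\mathbf y)\le e^{1-\gamma k}\sum_{j\le\varepsilon k}\binom kj\rho^j\le e^{1-\gamma k}\big[\varepsilon^{-\varepsilon}(1+\rho\varepsilon)\big]^k.$$

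For small $\varepsilon$ this tends to zero, so star consistency fails. ∎

## 4 Concluding remarks

Table 1 collects the results. They hold for every sequence of designs of full rank.

| Growth of $k$ | Bernoulli prior, $\theta$ fixed | Hierarchical uniform prior |
|---|---|---|
| $k=O(n^b)$, $b<1/2$ | Consistent | Consistent |
| $k\asymp n^b$, $1/2\le b<1$ | Inconsistent, but star consistent | Consistent |
| $n/k\to s\in(1,\infty)$ | Inconsistent; not star consistent for $B_{j0}^{Mix}$ and $B_{j0}^{IP}$ | Consistent |

**Table 1** Behavior under $M_0$ of the procedures based on $B_{j0}$, $B_{j0}^{Mix}$ and $B_{j0}^{IP}$.

The proof shows why the three Bayes factors behave alike for $b<1$. The positive assertions use the mixing law only through (3). After a change of constants, they hold for any mixture of $g$-priors with $E(n/g)^{j/2}\le(Cj)^{j/2}$ for a fixed $C$. The two model priors differ in the factor $\binom kjw_j^t$ of (5). The Bernoulli prior leaves the number of models intact, whereas the hierarchical uniform prior reduces it to its power $1-t$.

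All our results concern sampling from $M_0$, as do Theorems 1 and 3 of Moreno et al. (n.d.). Their pairwise results under alternative models (Theorem 2 and Lemma 1 of that paper) are neither used nor reproved here. Nor do we treat the non-null true models of Moreno, Girón and Casella (2015).
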